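\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\Tr{\mathrm{Tr}}
\newcommand\Def{\mathrm{Def}}
\newcommand\parts{\mathcal P}
\newcommand\cyl{\mathrm{cyl}}
\newcommand\upd{\mathrm{upd}}
\newcommand\id{\mathrm{id}}
\newcommand\dep[1]{{=}(#1)}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\begin{document}
\title{Transition Algebras\\ \large Representation and Axiomatizability in Dynamic Dependence Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galliani proved that Transition Logic can be translated into Dependence Logic. We strengthen this translation to an isomorphic representation. Over any finite set of at least two variables, the algebra of all transition systems on a set embeds into the team transitions definable in Dynamic Dependence Logic over some model, preserving all operations of Transition Logic as well as choice and iteration. The always failing test can also be preserved if either choice or the identity is given up, but in general the three cannot be preserved together.

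We apply this to Galliani's problem of axiomatizing the algebras of team transitions. With composition, tensor, intersection and identity, they have no first-order axiomatization, and their quasi-equational theory is many-one equivalent to validity in second-order logic. Without the identity, their subalgebras are recursively axiomatizable. The equational theory of transition systems is decidable without iteration, and $\Pi^0_1$-complete in the full language.
\end{abstract}

\section{Introduction}

\subsection{Transition Logic}

Transition Logic \cite{galliani14} describes what an agent can achieve when she knows only that the current state belongs to a given set. We recall it in algebraic form.

\begin{defin}[Transition Systems]
A \emph{transition system} on a nonempty set $S$ is a binary relation $\theta$ on $\parts(S)$ such that:
\begin{description}
\item[Downwards closure:] if $X'\subseteq X$ and $X\,\theta\,Y$, then $X'\,\theta\,Y$;
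\item[Monotonicity:] if $X\,\theta\,Y$ and $Y\subseteq Y'$, then $X\,\theta\,Y'$;
\item[Non-creation:] $\emptyset\,\theta\,Y$ for all $Y$;
\item[Non-triviality:] $X\,\theta\,\emptyset$ only if $X=\emptyset$.
\end{description}
We write $\Tr(S)$ for the set of these relations, and read $X\,\theta\,Y$ as ``$\theta$ allows $X\to Y$''.
\end{defin}

\begin{defin}[Operations]\label{def:ops}
On $\Tr(S)$ we consider relational composition $\theta;\eta$, intersection $\theta\cap\eta$, \emph{choice} $\theta\cup\eta$, and the following:
\begin{description}
\item[Tensor:] $X\,(\theta\otimes\eta)\,Y$ iff $X=X_1\cup X_2$ with $X_1\,\theta\,Y$ and $X_2\,\eta\,Y$;
\item[Identity:] $X\,1\,Y$ iff $X\subseteq Y$;
\item[Failure:] $X\,0\,Y$ iff $X=\emptyset$;
\item[Domain:] $X\,(d\theta)\,Y$ iff $X\subseteq Y$ and $X\,\theta\,S$;
\item[Iteration:] $\theta^*=1\cup\theta\cup(\theta;\theta)\cup\cdots$.
\end{description}
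\emph{Terms} are built with these operations from atomic symbols $t$. A \emph{transition model} $T=(S,(\theta_t)_t)$ interprets each $t$ in $\Tr(S)$, and hence gives each term $\tau$ a value $\tau^T$. We write $\tau\leq\sigma$ for the equation $\tau\cap\sigma=\tau$.
\end{defin}

The language of \cite{galliani14} also has formulas $\phi$, which denote nonempty downwards closed families of sets, and tests $\phi?$, which allow $X\to Y$ when $X\subseteq Y$ and $X$ satisfies $\phi$. Our terms cover all of this. Indeed, the tests are exactly the systems $d\theta$, so an atomic test $p?$ may be read as $d\,t_p$ for a new symbol $t_p$; and
\[
\top?=1,\qquad(\phi\vee\psi)?=\phi?\cup\psi?,\qquad(\phi\wedge\psi)?=\phi?\cap\psi?,\qquad(\langle\tau\rangle\phi)?=d(\tau;\phi?).
\]
Choice between arbitrary terms and iteration are proposed in \cite{galliani14}, but not studied. The constant $0$ is not part of Transition Logic.

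\subsection{Dynamic Dependence Logic}

Let $M$ be a first-order model, which we identify with its domain, and let $V$ be a set of variables. A \emph{team} is a set $X\subseteq M^V$ of assignments, and $X(v)$ is the set of values of $v$ in $X$. A team satisfies a first-order literal (possibly an equality or an inequality) if all its members do. It satisfies the \emph{dependence atom} $\dep{t_1,\ldots,t_n}$ of \cite{vaananen07} if any two members agreeing on the terms $t_1,\ldots,t_{n-1}$ agree on $t_n$. For $n=1$ this is a \emph{constancy atom}.

\begin{defin}[Dynamic Dependence Logic \cite{galliani14}]
\emph{Dynamic formulas} are built by $;$, $\otimes$ and $\cap$ from the following expressions, each of which denotes an element of $\Tr(M^V)$:
\begin{description}
\item[Tests:] a literal or dependence atom allows $X\to Y$ iff $X$ satisfies it and $X\subseteq Y$;
\item[$\exists v$:] allows $X\to Y$ iff $\{w[F(w)/v]:w\in X\}\subseteq Y$ for some $F:X\to M$;
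\item[$\forall v$:] allows $X\to Y$ iff $\{w[m/v]:w\in X,\ m\in M\}\subseteq Y$.
\end{description}
We write $\Def_V(M)$ for the set of denotations of dynamic formulas with variables in $V$.
\end{defin}

Thus $\Def_V(M)$ is closed under $;$, $\otimes$ and $\cap$. It contains $1$ and $0$, which are defined by $v=v$ and $v\neq v$. For a tuple $\vec v$, the expressions $\exists\vec v$ and $\forall\vec v$ abbreviate compositions of quantifiers.

\subsection{Translations and Representations}

The central result of \cite{galliani14} is a pair of translations between Dependence Logic and Transition Logic. One of them rests on the observation that quantifiers denote transition systems. The other yields the following.

\begin{theo}[Galliani]\label{theo:galliani}
To each transition model $T$ on $S$ one can associate a first-order model $T^{DL}\supseteq S$, and to each term $\tau$ of Transition Logic a formula $\tau^{DL}_x(P)$ of Dependence Logic, so that for $P\subseteq S$ a team $X$ with $X(x)\subseteq S$ satisfies $\tau^{DL}_x(P)$ in $T^{DL}$ iff $X(x)\,\tau^T\,P$.
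\end{theo}

This translation expresses composition by a second-order quantifier, which is then removed by a theorem of Kontinen and V\"a\"an\"anen \cite{kv09}. It is not a homomorphism of algebras, and it does not tell us whether definable transitions obey more laws than abstract ones. For games of perfect information, much more is known. Van Benthem \cite{vanbenthem03} showed that logical evaluation games suffice to refute all invalid game identities, Goranko \cite{goranko03} axiomatized these identities, and Venema \cite{venema03} represented every abstract game algebra on a game board. At the end of \cite{galliani14}, with reference to Mann's algebras for IF Logic \cite{mann09}, Galliani asks whether the algebras of team transitions can be axiomatized.

Two recent results bear on these questions. In a static setting with contradictory negation, Engstr\"om \cite{engstrom26} compares arbitrary team properties with those definable in Team Logic. He finds that they obey the same schematic laws over finite structures, but not over arbitrary ones. Furthermore, transition systems are \emph{weakening relations} on the poset $\parts(S)$, and Jipsen and \v Semrl \cite{js23} give a recursively enumerable universal axiomatization for algebras of weakening relations on \emph{arbitrary} posets.

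In Section \ref{sec:rep} we will strengthen Theorem \ref{theo:galliani} to an embedding of $\Tr(S)$ into $\Def_V(M)$, for finite $V$ with $|V|\geq2$, and determine which of $\cup$, $0$ and $1$ such an embedding can preserve. In Section \ref{sec:ax} we will use it to show that the algebras of team transitions are not first-order axiomatizable once the identity is in the signature, and that their subalgebras become axiomatizable if only $;$, $\otimes$ and $\cap$ are kept.

\section{Representing Transition Systems}\label{sec:rep}

This section is devoted to the following result.

\begin{theo}[Representation]\label{theo:main}
Let $V$ be a finite set of at least two variables. For every nonempty set $S$ and each of the following lists, there are a first-order model $M$ and an injective map $\Tr(S)\to\Tr(M^V)$, with image in $\Def_V(M)$, which preserves $;$, $\otimes$, $\cap$ and the operations in the list:
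\begin{enumerate}
\item $\cup$, $1$, $d$ and ${}^*$;
\item $\cup$ and $0$;
\item $0$, $1$ and $d$.
\end{enumerate}
In cases 1 and 2 the signature is relational, the only dependence atoms used are constancy atoms, and $M$ is finite if $S$ is.

For $S=\mathbb N$ there is no such map, for any $M$, which preserves $;$, $\otimes$, $\cap$ and all three of $\cup$, $0$ and $1$.
\end{theo}

Case 1 covers the whole of Transition Logic, together with choice and iteration.

\subsection{A Formula for an Arbitrary Transition}

As in \cite{galliani14}, we code pairs of sets of states by elements of a model, and use a dependence atom to select one code for many assignments. We will then move the team to the coded target, instead of comparing that target with a predicate. For case 3 we must do this in many copies of $S$ at once.

Let $K$ be a nonempty set. For $C\subseteq S\times K$, put $C_k=\{s:(s,k)\in C\}$. For $\theta\in\Tr(S)$, define $\theta^K\in\Tr(S\times K)$ by
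\[
C\,\theta^K\,C'\iff C_k\,\theta\,C'_k\text{ for all }k\in K.
\]

\begin{defin}[Coding Models]
Let $I=\{(A,B,k):A,B\subseteq S,\ B\neq\emptyset,\ k\in K\}$. A \emph{coding model} for $(S,K)$ is a model $M$ equipped with a partial surjection $p:M\to S\times K$ and a surjection $m\mapsto(A_m,B_m,k_m)$ from $M$ to $I$, whose signature contains:
\begin{itemize}
\item for each $\theta\in\Tr(S)$, a relation $D_\theta$, where $D_\theta(m,a)$ iff $A_m\,\theta\,B_m$ and $p(a)\in A_m\times\{k_m\}$;
\item a relation $E$, where $E(m,a)$ iff $p(a)\in B_m\times\{k_m\}$;
\item a function $\kappa$ such that, on the domain of $p$, we have $\kappa(a)=\kappa(b)$ iff $p(a)$ and $p(b)$ have the same second coordinate.
\end{itemize}
Both relations are false when $p(a)$ is undefined. For distinct $x,y\in V$, we put
\[
\varepsilon_\theta\ :=\ \exists y;\ \dep{\kappa(x),y};\ D_\theta(y,x);\ \forall x;\ \bigl(E(y,x)\otimes(\neg E(y,x);\exists x)\bigr).
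\]
If $|K|=1$ we speak of a coding model for $S$. We then identify $S\times K$ with $S$, omit $\kappa$, and use the atom $\dep y$.
\end{defin}

Write $\pi(w)=p(w(x))$. For $G\subseteq M$, let
\[
\cyl(G)=\{w\in M^V:w(x)\in G\},\qquad G^\circ=\{c\in S\times K:p^{-1}(c)\subseteq G\}.
\]
In this subsection $V$ may be infinite.

\begin{lemma}[Coding]\label{lem:coding}
If $\pi$ is defined on all of $X$, then $\varepsilon_\theta$ allows $X\to\cyl(G)$ iff $\pi[X]\,\theta^K\,G^\circ$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the part of $\varepsilon_\theta$ which begins with $\forall x$. We claim that $\zeta$ allows $Z\to\cyl(G)$ iff $B_m\times\{k_m\}\subseteq G^\circ$ for all $m\in Z(y)$. After $\forall x$, the assignments satisfying $E(y,x)$ must go to the left side of the tensor, which leaves them unchanged. They all belong to $\cyl(G)$ exactly when the stated condition holds. If it holds and $Z\neq\emptyset$, then $G\neq\emptyset$ because $B_m\neq\emptyset$, and so $\exists x$ can send all remaining assignments into $\cyl(G)$.

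Hence $\varepsilon_\theta$ allows $X\to\cyl(G)$ iff there is $F:X\to M$ such that $F(w)$ depends only on the second coordinate of $\pi(w)$ and, for all $w\in X$ and $m=F(w)$,
\[
\pi(w)\in A_m\times\{k_m\},\qquad A_m\,\theta\,B_m,\qquad B_m\subseteq(G^\circ)_{k_m}.
\]
Suppose that $F$ exists. If $\pi[X]_k\neq\emptyset$ and $m$ is the value of $F$ associated with $k$, then $k_m=k$, $\pi[X]_k\subseteq A_m$ and $B_m\subseteq(G^\circ)_k$. So $\pi[X]_k\,\theta\,(G^\circ)_k$. For the other $k$ this holds by non-creation.

Conversely, suppose that $\pi[X]\,\theta^K\,G^\circ$. Whenever $\pi[X]_k\neq\emptyset$, the triple $(\pi[X]_k,(G^\circ)_k,k)$ is in $I$ by non-triviality. Choosing one code for each such triple gives $F$.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $T,T'$ be transition models on $S,S'$, and let $h:\parts(S)\to\parts(S')$ preserve $\emptyset$ and binary unions. If $X\,\tau^T\,Y$ implies $hX\,\tau^{T'}\,hY$ for atomic $\tau$, then it does so for all terms $\tau$.
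\end{lemma}

\begin{proof}
We argue by induction. The map $h$ preserves $\emptyset$ and inclusions, which settles $0$ and $1$. For $;$, $\otimes$ and ${}^*$, apply $h$ to the witnessing sets. For $d$, use $hS\subseteq S'$ and monotonicity. The cases $\cap$ and $\cup$ are immediate.
\end{proof}

These two lemmas already give a form of Theorem \ref{theo:galliani} in which the translation is a substitution. We also record that, without iteration, constancy atoms suffice for a translation into ordinary Dependence Logic.

\begin{propo}\label{propo:subst}
Let $T=(S,(\theta_t)_t)$ be a transition model, let $M$ be a coding model for $S$ with $p$ total, let $X$ be a team, and let $B\subseteq S$.
\begin{enumerate}
\item If $\tau'$ results from a term $\tau$ by replacing each $t$ with $\varepsilon_{\theta_t}$, then $\tau'$ allows $X\to\pi^{-1}[B]$ iff $\pi[X]\,\tau^T\,B$.
\item If $\tau$ is iteration-free, there is a first-order formula $\psi(\vec u,x)$, independent of $X$ and $B$, such that $X$ satisfies $\exists\vec u\,(\bigwedge_i\dep{u_i}\wedge\psi)$ iff $\pi[X]\,\tau^T\,B$. Here $\psi$ uses an additional predicate $P$, interpreted as $p^{-1}[B]$.
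\end{enumerate}
\end{propo}

\begin{proof}
1. If $A\,\theta\,B$, then $\varepsilon_\theta$ allows $\pi^{-1}[A]\to\pi^{-1}[B]$ by Lemma \ref{lem:coding}. If $\varepsilon_\theta$ allows $X\to Y$, then it allows $X\to\pi^{-1}[\pi[Y]]$, and so $\pi[X]\,\theta\,\pi[Y]$. Thus Lemma \ref{lem:transfer} applies both to images and to preimages under $\pi$. The claim follows, since $X\subseteq\pi^{-1}[\pi[X]]$ and $\pi[\pi^{-1}[B]]=B$.

2. Define first-order formulas $\tau\{\chi\}$ as follows, with fresh parameters $u,u'$ at each occurrence:
\begin{gather*}
t\{\chi\}=D_{\theta_t}(u,x)\wedge\forall x(E(u,x)\to\chi),\qquad 0\{\chi\}=\bot,\qquad 1\{\chi\}=\chi,\\
(\tau;\sigma)\{\chi\}=\tau\{\sigma\{\chi\}\},\qquad(d\tau)\{\chi\}=\chi\wedge\tau\{\top\},\\
(\tau\otimes\sigma)\{\chi\}=\tau\{\chi\}\vee\sigma\{\chi\},\qquad(\tau\cap\sigma)\{\chi\}=\tau\{\chi\}\wedge\sigma\{\chi\},\\
(\tau\cup\sigma)\{\chi\}=(u=u'\wedge\tau\{\chi\})\vee(u\neq u'\wedge\sigma\{\chi\}).
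\end{gather*}
Suppose that $\chi$, with its parameters fixed, defines $p^{-1}[B]$. By induction, for all values of the new parameters $\tau\{\chi\}$ defines a set $p^{-1}[A']$, and $A\,\tau^T\,B$ iff $A$ is contained in one of these sets $A'$. For composition, use monotonicity to enlarge the intermediate set to one defined by $\sigma\{\chi\}$. For $\otimes$ and $\cap$, use that the two sides have disjoint new parameters. The other cases follow from the definitions. Now take $\psi=\tau\{Px\}$, and recall that a team satisfies a first-order formula iff all its members do.
\end{proof}

\subsection{The Three Embeddings}

Proposition \ref{propo:subst} concerns only output teams of a special form. To obtain embeddings we must control all of them. We will use two abstract constructions.

\begin{lemma}[Products]\label{lem:prod}
Let $W$ be partitioned into nonempty sets $W_k$. For $\theta_k\in\Tr(W_k)$, let $\prod_k\theta_k$ allow $X\to Y$ iff $(X\cap W_k)\,\theta_k\,(Y\cap W_k)$ for all $k$. This gives an injection $\prod_k\Tr(W_k)\to\Tr(W)$ preserving $;$, $\otimes$, $\cap$, $0$, $1$ and $d$.
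\end{lemma}

\begin{proof}
We recover $\theta_k$ by restriction to subsets of $W_k$. Witnesses for $;$ and $\otimes$ on $W$ can be intersected with each block, and witnesses chosen on the blocks can be united. The other operations are computed blockwise by definition.
\end{proof}

Transition systems, and the operations $;$, $\otimes$, $\cap$, $\cup$ and $0$, make sense on any Boolean algebra $\mathcal B$ in place of $\parts(S)$, with all witnesses taken from $\mathcal B$.

\begin{lemma}[Extensions]\label{lem:ext}
Let $\mathcal B$ be a field of subsets of $W\neq\emptyset$. For a transition system $\theta$ on $\mathcal B$, let $\theta^\uparrow$ allow $X\to Y$ iff there are $A,B\in\mathcal B$ with $X\subseteq A$, $A\,\theta\,B$ and $B\subseteq Y$. Then $\theta\mapsto\theta^\uparrow$ is an injection into $\Tr(W)$ preserving $;$, $\otimes$, $\cap$, $\cup$ and $0$.
\end{lemma}

\begin{proof}
Clearly $\theta^\uparrow$ is a transition system whose restriction to $\mathcal B$ is $\theta$, and $\cup$ and $0$ are preserved. For $\bullet\in\{;,\otimes,\cap\}$ we have $(\theta\bullet\eta)^\uparrow\subseteq\theta^\uparrow\bullet\eta^\uparrow$, since witnesses in $\mathcal B$ are subsets of $W$. Conversely, let $A\,\theta\,B$ and $A'\,\eta\,B'$ witness that $\theta^\uparrow\bullet\eta^\uparrow$ allows $X\to Y$. For composition we have $B\subseteq A'$, so $(A,B')$ is a witness for $(\theta;\eta)^\uparrow$. For the tensor use $(A\cup A',B\cup B')$, and for intersection use $(A\cap A',B\cup B')$.
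\end{proof}

For case 3 we must rewrite entire assignments without having a spare variable. This is possible because the old assignments can be kept in the team while the new ones are selected. The selection is an exclusion test, a kind of test whose connection with dependence atoms is studied in \cite{galliani12}.

\begin{lemma}[Updates]\label{lem:upd}
Let $M$ be infinite, $V$ finite and nonempty, and $W=M^V$. For every $h:W\to W$, the system $\upd(h)=\{(X,Y):h[X]\subseteq Y\}$ is definable with variables in $V$ in an expansion of $M$ by finitely many symbols.
\end{lemma}

\begin{proof}
Let $\vec v$ list $V$, and fix a bijection $c:W\to M$. First let $P,Q\subseteq W$ be disjoint, with $Q\neq\emptyset$, and let $f:P\to Q$. Add $P$ and $Q$ as relations. Add a function $g$ equal to $c\circ f$ on $P$ and to $c$ elsewhere, and a function $\chi$ with one constant value on $P$ and another one elsewhere. Put
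\begin{align*}
\alpha&:=\forall\vec v;\ \bigl(Q\vec v\otimes(\neg Q\vec v;\exists\vec v)\bigr),\\
\mu_f&:=P\vec v;\ (1\cap\alpha);\ \bigl(Q\vec v\otimes(\dep{g(\vec v),\chi(\vec v)};\exists\vec v)\bigr).
\end{align*}
We claim that $\mu_f$ allows $X\to Y$ iff $X\subseteq P$ and $f[X]\subseteq Y$. We may assume $\emptyset\neq X\subseteq P$. Then $\alpha$ allows $X\to Z$ iff $Q\subseteq Z$, so the least output of $1\cap\alpha$ is $X\cup Q$. In the final tensor, the left side accepts exactly the subsets of $Q\cap Y$. Hence $\mu_f$ allows $X\to Y$ iff $Y\neq\emptyset$ and $X\cup(Q\setminus Y)$ satisfies the dependence atom. The atom fails exactly when $f(w)=w'$ for some $w\in X$ and $w'\in Q\setminus Y$. This proves the claim.

Now partition $W$ into three sets $W_0,W_1,W_2$ of cardinality $|W|$, and let $P_{ij}=W_i\cap h^{-1}[W_j]$. Choose $l\notin\{i,j\}$ and an injection $e_{ij}:P_{ij}\to W_l$. The claim applies to $e_{ij}$ and to $h\circ e_{ij}^{-1}:e_{ij}[P_{ij}]\to W_j$. The composition of the two resulting formulas allows $X\to Y$ iff $X\subseteq P_{ij}$ and $h[X]\subseteq Y$. The tensor of these nine compositions defines $\upd(h)$.
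\end{proof}

\begin{proof}[Proof of cases 1--3 of Theorem \ref{theo:main}]
Let $\vec v$ list $V$, let $\vec z$ list $V\setminus\{x\}$, and write $W=M^V$.
\begin{enumerate}
\item Take a coding model for $S$ with domain $S\uplus I$, in which $p$ is the identity on $S$ and is undefined elsewhere. For $s\in S$ let $w_s$ be the assignment with constant value $s$, and add the relation $U=\{w_s:s\in S\}$. Send $\theta$ to
\[
\neg U\vec v\ \otimes\ (U\vec v;\ \varepsilon_\theta;\ \exists\vec z;\ U\vec v).
\]
The formula $\exists\vec z;U\vec v$ allows $Z\to Y$ iff $Z\subseteq\cyl(\{s:w_s\in Y\})$. By Lemma \ref{lem:coding}, the displayed formula therefore allows $X\to Y$ iff
\[
X\setminus U\subseteq Y\quad\text{and}\quad\{s:w_s\in X\}\ \theta\ \{s:w_s\in Y\}.
\]
Identifying $S$ with $U$, this is the product $\theta\times1$ for the partition $\{U,W\setminus U\}$. Since $1;1=1\otimes1=1\cap1=d1=1$, Lemma \ref{lem:prod} shows that $\theta\mapsto\theta\times1$ is injective and preserves $;$, $\otimes$, $\cap$, $1$ and $d$. It also preserves unions of nonempty families, and hence $\cup$ and ${}^*$.

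\item Take a coding model for $S$ with the same domain, but with $p$ total, and send $\theta$ to $\varepsilon_\theta;\forall\vec z$. The formula $\forall\vec z$ allows $Z\to Y$ iff $Z\subseteq\cyl(G)$, where $G=\{a:\cyl(\{a\})\subseteq Y\}$. Here $G^\circ$ is the largest $B\subseteq S$ with $\pi^{-1}[B]\subseteq Y$. By Lemma \ref{lem:coding}, our formula defines $\theta^\uparrow$, where $\parts(S)$ is identified with the field $\{\pi^{-1}[B]:B\subseteq S\}$. Now apply Lemma \ref{lem:ext}.

\item Take an infinite set $M$ with $|M|\geq2^{|S|}$, and let $K=M$. Then $|S\times K|=|I|=|W|=|M|$, so $M$ can be made into a coding model for $(S,K)$ with $p$ a bijection. Fix a bijection $c:W\to M$. Let $h_1(w)$ be the assignment with constant value $c(w)$, and let $h_2(w)=c^{-1}(w(x))$. Expand $M$ by Lemma \ref{lem:upd}, and send $\theta$ to
\[
\upd(h_1);\ \varepsilon_\theta;\ \upd(h_2).
\]
This allows $X\to Y$ iff $\varepsilon_\theta$ allows $h_1[X]\to\cyl(c[Y])$. By Lemma \ref{lem:coding}, that is the case iff $p[c[X]]\,\theta^K\,p[c[Y]]$. Up to the bijection $p\circ c$, our map is thus $\theta\mapsto\theta^K$, and Lemma \ref{lem:prod} applies.\qedhere
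\end{enumerate}
\end{proof}

\subsection{The Limits of Representation}

The last part of Theorem \ref{theo:main} depends on the fact that, with the identity available, equations can force a transition system to be a function on sets.

Let $G:\parts(S)\to\parts(S)$ be monotone with $G\emptyset=\emptyset$. Then
\[
[G]=\{(X,Y):X\subseteq GY\}
\]
is a transition system which determines $G$. Writing $GH$ for $G\circ H$ and $\bot$ for the constant map $\emptyset$, and taking unions and intersections of maps pointwise, we have
\begin{equation}\label{eq:maps}
\begin{gathered}
{[G];[H]=[GH]},\qquad[G]\otimes[H]=[G\cup H],\qquad[G]\cap[H]=[G\cap H],\\
{[\id]=1},\qquad[\bot]=0.
\end{gathered}
\end{equation}
Call a monotone map $G$ \emph{strict} if $GX=\emptyset$ exactly when $X=\emptyset$. The next lemma is the familiar description of adjoint weakening relations (see \cite{kmj}), adjusted for non-triviality.

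\begin{lemma}[Adjoints]\label{lem:adj}
A system $g\in\Tr(S)$ equals $[G]$ for a strict $G$ iff there is $f\in\Tr(S)$ with $1\leq f;g$ and $g;f\leq1$.
\end{lemma}

\begin{proof}
If $G$ is strict, take $f=\{(X,Y):GX\subseteq Y\}$. Conversely, given $f$, choose for each $Y$ a set $GY$ with $Y\,f\,GY$ and $GY\,g\,Y$. If $X\,g\,Y$, then $X\,(g;f)\,GY$, and so $X\subseteq GY$. The reverse implication holds by downwards closure. Monotonicity of $g$ makes $G$ monotone, and non-triviality of $f$ and $g$ makes it strict.
\end{proof}

\begin{propo}[Rigidity]\label{propo:rigid}
If a map $\iota:\Tr(\mathbb N)\to\Tr(W)$ preserves $;$, $\otimes$, $\cap$, $\cup$, $0$ and $1$, then $W$ is countable.
\end{propo}

\begin{proof}
Every monotone $G$ on $\parts(\mathbb N)$ with $G\emptyset=\emptyset$ is the intersection of two strict maps: add the number $0$, respectively $1$, to its values on nonempty sets. By Lemma \ref{lem:adj} and (\ref{eq:maps}), it follows that $\iota[G]=[G']$ for a monotone $G'$ on $\parts(W)$ with $G'\emptyset=\emptyset$. Moreover, $G\mapsto G'$ preserves composition, union, intersection, $\id$ and $\bot$.

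For $s\in\mathbb N$ let $T_sX=X\cap\{s\}$ and $R_sX=X\setminus\{s\}$, and put $W_s=T'_sW$. Since $T'_s\cup R'_s=\id$ and $T'_s\cap R'_s=\bot$, monotonicity gives $T'_sX=X\cap W_s$. The sets $W_s$ are pairwise disjoint, because $T_s\cap T_t=\bot$ for $s\neq t$. We prove two facts about them.
\begin{enumerate}
\item \emph{Each $W_s$ has at most one element.} Take $t\neq s$, and let $G$ be the image map of the transposition of $s$ and $t$. As $G'G'=\id$, the map $G'$ is an order automorphism of $\parts(W)$, and so it is the image map of an involution $g$ of $W$. From $GT_s=T_tG$ we get $g[W_s]=W_t$. In $\Tr(\mathbb N)$ we have
\[
[T_s\cup T_t]\ \leq\ [T_s\cup GT_s]\cup[T_t\cup GT_t],
\]
because one of the two maps on the right sends $Y$ to $\{s,t\}$ whenever $Y$ meets $\{s,t\}$. Apply $\iota$, suppose that $w,w'\in W_s$ are distinct, and let $X=\{w,gw'\}$. The left side allows $X\to X$. The right side requires $X\subseteq\{w,gw\}$ or $X\subseteq\{w',gw'\}$, and both are false.

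\item \emph{The sets $W_s$ cover $W$.} Let
\[
PX=\{n:n+1\in X\},\qquad QX=\{n+1:n\in X\},\qquad UX=\{n:\exists m\in X\ m\leq n\},
\]
and let $\gamma$ allow $X\to Y$ iff $X\subseteq Y$ and $|X|\leq1$. Then
\[
\gamma\leq1,\qquad1\leq[U];\gamma,\qquad[P\cap U];\gamma=0,\qquad QP\cup T_0=\id,\qquad T_sP=PT_{s+1}.
\]
The second law holds because nonempty subsets of $\mathbb N$ have least elements. Suppose that $N=W\setminus\bigcup_sW_s$ is nonempty. The first two laws give $Z\subseteq N$ with $N\subseteq U'Z$ and $Z\,(\iota\gamma)\,N$; in particular, $Z\neq\emptyset$. The fourth gives $Q'P'Z=Z$, so $P'Z\neq\emptyset$. The fifth gives $P'Z\subseteq N\subseteq U'Z$. Hence $[P'\cap U'];\iota\gamma$ allows $P'Z\to N$, contradicting the third law.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of the last part of Theorem \ref{theo:main}]
If such a map existed, $M$ would be countable by Proposition \ref{propo:rigid}. Up to renaming of symbols there are countably many dynamic formulas, and the finitely many symbols in each have at most $2^{\aleph_0}$ interpretations on $M$. So $|\Def_V(M)|\leq2^{\aleph_0}$, whatever the signature. But $\parts(\mathbb N)$ has an antichain of size $2^{\aleph_0}$, whose nonempty subsets generate distinct downwards closed families. Their tests are $2^{2^{\aleph_0}}$ distinct elements of $\Tr(\mathbb N)$.
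\end{proof}

\section{Axiomatizing Team Transitions}\label{sec:ax}

\subsection{Equations}

Call an equation \emph{valid} if it holds in all transition models. We begin with the counterpart of van Benthem's completeness theorem: any one nontrivial first-order model suffices to refute all invalid equations.

\begin{theo}[Completeness]\label{theo:laws}
Let $M$ be a first-order model with at least two elements, and let $V$ be countably infinite. For terms $\tau$ and $\sigma$, the following are equivalent:
\begin{enumerate}
\item $\tau=\sigma$ is valid;
\item $\tau=\sigma$ holds in $\Tr(M^V)$ under every substitution of dynamic formulas for its atomic symbols;
\item the same holds for dynamic formulas whose tests are equalities, inequalities and constancy atoms;
\item $\tau=\sigma$ holds in all finite transition models.
\end{enumerate}
For iteration-free terms these conditions are decidable.
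\end{theo}

\begin{proof}
Clearly 1 implies 2, and 2 implies 3.

Suppose that the equation fails in a finite model on $S$. Take a finite coding model for $S$ with $p$ total and domain $\{1,\ldots,r\}$. Map $(a_1,\ldots,a_r)\in M^r$ to the least $j<r$ with $a_j\neq a_{j+1}$, or to $r$ if there is none. This map is onto. Pulling back along it makes $M^r$ a coding model whose relations are Boolean combinations of equalities between coordinates. In $\varepsilon_\theta$, replace $x$ and $y$ by disjoint $r$-tuples of variables, and replace $\dep y$ by the composition of the atoms $\dep{y_i}$. Write the literals in negation normal form, with $\cap$ for conjunction and $\otimes$ for disjunction. The result denotes $\varepsilon_\theta$ over $M^r$, so by Proposition \ref{propo:subst} these formulas refute the equation. Thus 3 implies 4.

Now suppose that $\tau^T$ allows $X\to Y$ and $\sigma^T$ does not. Unfolding the first statement produces finitely many witnessing sets. Let $\mathcal B$ be the finite field of sets which they generate together with $X$ and $Y$. Restricting all $\theta_t$ to $\mathcal B$ gives a transition model on the atoms of $\mathcal B$ in which $\tau$ still allows $X\to Y$. By Lemma \ref{lem:transfer}, applied to the inclusion of $\mathcal B$, the term $\sigma$ still does not. Thus 4 implies 1.

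Without iteration, each operation in $\tau$ contributes at most two witnesses. Then $\mathcal B$ has at most $2^{2|\tau|+2}$ atoms, which gives decidability.
\end{proof}

The restriction in the last statement is necessary.

\begin{theo}[Iteration]
Validity of equations between arbitrary terms is $\Pi^0_1$-complete.
\end{theo}

\begin{proof}
The upper bound follows from condition 4 above. For the lower bound we use the universality problem for rational relations. Given disjoint finite alphabets $A,B$ and a regular expression $R$ over $A\cup B$, it asks whether every $(u,v)\in A^*\times B^*$ is the pair of projections of a word of $R$. The complement of Post's Correspondence Problem many-one reduces to it \cite{fr68}, \cite[Section III.8]{berstel79}. We may assume that $R$ does not use the symbol for the empty language.

Regard the letters and a new symbol $\sharp$ as atomic transitions, and let $p,q$ be atomic propositions. Obtain $R'$ from $R$ by replacing each $a\in A$ with $a\otimes q?$, each $b\in B$ with $p?\otimes b$, and the empty word with $1$. Put
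\[
\lambda=\Bigl(p?;\bigl(\textstyle\bigcup_{a\in A}(a;p?)\bigr)^*;\sharp\Bigr)\otimes\Bigl(q?;\bigl(\textstyle\bigcup_{b\in B}(b;q?)\bigr)^*;\sharp\Bigr).
\]
We claim that $\lambda\leq R';\sharp$ is valid iff $R$ is universal.

Suppose that $R$ is universal and $\lambda$ allows $X\to Y$. Then $X=X_0\cup X'_0$, and there are a word $u=a_1\cdots a_m$ and sets $X_0,\ldots,X_m$ satisfying $p$ such that $a_i$ allows $X_{i-1}\to X_i$ and $\sharp$ allows $X_m\to Y$. Likewise we have $v=b_1\cdots b_n$ and $X'_0,\ldots,X'_n$ satisfying $q$. Now $a_i\otimes q?$ allows $X_{i-1}\cup X'_j\to X_i\cup X'_j$, and symmetrically for $p?\otimes b_j$. Following a word of $R$ with projections $(u,v)$, we see that $R'$ allows $X\to X_m\cup X'_n$. From there $\sharp\otimes\sharp$ leads to $Y$. As the tensor is not idempotent, a single $\sharp$ need not do so. The claim must therefore be amended in its last factor, and the inequality we use is
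\begin{equation}\label{eq:iter}
\lambda\ \leq\ R';(\sharp\otimes\sharp).
\end{equation}
We have just shown that (\ref{eq:iter}) is valid if $R$ is universal.

Conversely, assume that (\ref{eq:iter}) is valid, and fix $u=a_1\cdots a_m$ and $v=b_1\cdots b_n$. Take the states $0,\ldots,m$, $0',\ldots,n'$ and $\infty$. Let $p$ hold of the subsets of $\{0,\ldots,m\}$, and $q$ of the subsets of $\{0',\ldots,n'\}$. Take the least transition systems in which $a_i$ allows $\{i-1\}\to\{i\}$, $b_j$ allows $\{(j-1)'\}\to\{j'\}$, and $\sharp$ allows $\{m\}\to\{\infty\}$ and $\{n'\}\to\{\infty\}$. Then $\lambda$ allows $\{0,0'\}\to\{\infty\}$, and so the right side of (\ref{eq:iter}) allows this along some word of $R$.

If $a\otimes q?$ allows $Z\to Z'$ and $i,j'\in Z$, then $i$ must go to the left side of the tensor and $j'$ to the right. Hence $i<m$, $a=a_{i+1}$ and $i+1,j'\in Z'$. The situation for $p?\otimes b$ is symmetric. By induction, the projections of our word are prefixes of $u$ and $v$, say of lengths $i$ and $j$, and the set reached before $\sharp\otimes\sharp$ contains $i$ and $j'$. This last step forces $i=m$ and $j=n$.
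\end{proof}

\subsection{Rules and Second-Order Logic}

By a \emph{rule} we mean a quasi-equation in the signature $\{;,\otimes,\cap,1\}$, that is, an implication from finitely many equations to an equation. It is \emph{valid} if it holds in every $\Tr(S)$. By Theorem \ref{theo:main}, for finite $V$ with $|V|\geq2$ the valid rules are exactly those true in all algebras $\Def_V(M)$.

Rules contain no negation, iteration, quantifiers or dependence atoms. Nevertheless, we will see that they encode second-order logic with its full semantics. The precedent for a result of this kind is Thomason's reduction of second-order logic to modal frame consequence \cite{thomason75}. The use of a discriminator in step 2 below is a standard device of universal algebra (compare \cite{mckenzie75}).

\begin{lemma}[Encoding]\label{lem:enc}
Let $z,c$ be two atomic symbols. From a second-order sentence $\Phi$ one can compute a finite set $\mathrm{Eq}(\Phi)$ of equations in $\{;,\otimes,\cap,1\}$ such that a nonempty set $\Gamma$ of sentences has a model iff some transition model satisfies $\bigcup_{\Phi\in\Gamma}\mathrm{Eq}(\Phi)$ and refutes $c\leq z$.
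\end{lemma}

\begin{proof}
We transform the problem in five steps. Each step treats the sentences one at a time, and its auxiliary symbols, other than Skolem functions, are shared by all sentences. In the \emph{forward} direction we always produce a solution over an infinite set $S$. In the \emph{backward} direction we accept a solution over any nonempty $S$. Free set variables are understood universally.

\medskip\noindent\textbf{Step 1: first-order sentences about expansions of $\parts(S)$.}
We may assume that $\Phi$ uses only relation symbols and relation variables. Add to the language of Boolean algebras the relation symbols of $\Phi$, a constant $D$, and a $k$-ary function symbol $j_k$ for each arity $k$ of a relation variable in $\Phi$. Say that $D\neq\emptyset$, and that $j_k$ maps $k$-tuples of singleton subsets of $D$ injectively to singletons. Then state $\Phi$, letting individual variables range over the singleton subsets of $D$ and replacing each relation variable $R$ by a set variable $X_R$, with $R\vec u$ read as $j_k(\vec u)\subseteq X_R$.

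Every relation on $D$ is coded by some subset of $S$. So a solution gives a model of $\Gamma$ on $D$, and a model of $\Gamma$ gives a solution over any infinite superset of its domain.

\medskip\noindent\textbf{Step 2: Boolean equations with arbitrary operations.}
Replace relations by characteristic functions and Skolemize, obtaining universal sentences. Introduce a unary symbol $e$, intended to denote the \emph{discriminator}, which sends $\emptyset$ to $\emptyset$ and all other sets to $S$. Under this interpretation, the complement of $e(s\mathbin\triangle t)$ is $S$ if $s=t$ and is $\emptyset$ otherwise. Hence each universal sentence becomes an equation. We add
\begin{gather*}
e\emptyset=\emptyset,\qquad X\subseteq eX,\qquad e(X\cap eY)=eX\cap eY,\\
f(X_1\cap eY,\ldots,X_k\cap eY)\cap eY=f(X_1,\ldots,X_k)\cap eY,
\end{gather*}
the last for every other non-Boolean symbol $f$ in the sentence. The discriminator satisfies these conditions, which gives the forward direction.

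Given an arbitrary solution, pick $s\in S$ and put $S_0=e\{s\}$, so that $s\in S_0$. By the added equations, $X\mapsto X\cap S_0$ is a homomorphism onto $\parts(S_0)$, where the operations are the old ones intersected with $S_0$. So all our equations hold there. If $\emptyset\neq X\subseteq S_0$, then
\[
e(\{s\}\cap eX)=S_0\cap eX\supseteq X\neq\emptyset.
\]
Thus $s\in eX$, and the same equation gives $S_0\cap eX=S_0$. So $e$ induces the discriminator on $\parts(S_0)$, and the universal sentences hold over $S_0$.

\medskip\noindent\textbf{Step 3: inclusions with monotone operations and no complement.}
Write each equation in the form $t=S$. Replace each variable $X$ by two variables $X^+,X^-$, and each non-Boolean $k$-ary symbol $f$ by two $2k$-ary symbols $f^+,f^-$. Define terms $t^+,t^-$ by
\begin{gather*}
(s\cup t)^+=s^+\cup t^+,\qquad(s\cup t)^-=s^-\cap t^-,\qquad\emptyset^+=\emptyset,\qquad\emptyset^-=S,\\
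(S\setminus t)^\pm=t^\mp,\qquad f(\vec t\,)^\pm=f^\pm(\vec t^{\,+},\vec t^{\,-}),
\end{gather*}
and dually for $\cap$ and $S$. Take unary symbols $A,B$ and require $A(S)=S$ and $B(\emptyset)=\emptyset$. Let $s\preceq t$ abbreviate
\[
s\cap\bigcap_iA(X_i^+\cup X_i^-)\ \subseteq\ t\cup\bigcup_iB(X_i^+\cap X_i^-),
\]
where $i$ ranges over the variables involved. Require $S\preceq t^+$ for each equation $t=S$. For each $f$, require $S\preceq f^+\cup f^-$ and $f^+\cap f^-\preceq\emptyset$, with arguments $(\vec X^+,\vec X^-)$.

Call a tuple of arguments \emph{complementary} if $X_i^-=S\setminus X_i^+$ for all $i$. In any solution, $s\preceq t$ implies $s\subseteq t$ on complementary tuples. Define $f$ by evaluating $f^+$ on these tuples. By induction, $t^+$ and $t^-$ then give the value of $t$ and its complement, which proves the backward direction.

For the forward direction, let $B$ be the discriminator, and let $AX=\emptyset$ for $X\neq S$. Then $s\preceq t$ holds automatically on all other tuples. On complementary tuples, let $f^+$ and $f^-$ give the value of $f$ and its complement. These tuples form an antichain, so both functions extend to monotone ones: take the union of the prescribed values at all complementary tuples below the argument.

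\medskip\noindent\textbf{Step 4: inclusions between unary monotone maps.}
We now allow only unary symbols, combined by composition, $\cup$ and $\cap$, together with $\id$ and the constant maps $\bot$ and $\top$. For $i\in\{0,1\}$, take symbols $J_i,L_i,L'_i$ and require
\[
\id\subseteq L'_iL_i,\qquad L_iL'_i\subseteq\id,\qquad L_iJ_i=\id,\qquad L_iJ_{1-i}=\bot.
\]
Put $\langle\rangle=\emptyset$ and $\langle Y_1,\ldots,Y_k\rangle=J_0Y_1\cup J_1\langle Y_2,\ldots,Y_k\rangle$. The first two conditions give $L_i$ a right adjoint, so it preserves unions. Consequently
\[
L_0L_1^{\,i-1}\langle Y_1,\ldots,Y_k\rangle=Y_i\qquad(1\leq i\leq k).
\]
Replace each $f(t_1,\ldots,t_k)$ by $F\langle t_1,\ldots,t_k\rangle$, with a unary symbol $F$ for each $f$, and replace the $i$-th set variable by $L_0L_1^{\,i-1}X$. Each inclusion now has the single variable $X$, and so it is an inclusion between maps.

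By the displayed equation, every tuple of sets arises from some $X$, which gives the backward direction. For the forward direction, $S$ is infinite, so there are two injections $S\to S$ with disjoint ranges. Let $J_i$ and $L_i$ be their image and preimage maps, let $L'_i$ be the right adjoint of $L_i$, and let $FX=f(L_0X,\ldots,L_0L_1^{\,k-1}X)$.

\medskip\noindent\textbf{Step 5: transition systems.}
Take an atomic symbol $g_H$ for each unary symbol $H$. Translate the inclusions by replacing
\[
H,\quad\circ,\quad\cup,\quad\cap,\quad\bot,\quad\top,\quad\id
\qquad\text{with}\qquad
g_H,\quad;\,,\quad\otimes,\quad\cap,\quad z,\quad c,\quad1\otimes z
\]
respectively. For each of $z$, $c$ and the $g_H$, add the two conditions of Lemma \ref{lem:adj}, with a new symbol for $f$. Finally add
\begin{equation}\label{eq:zc}
z;z=z;c=z,\qquad c;z=c;c=c,\qquad z\leq c,\qquad z\leq g_H\leq c.
\end{equation}
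This completes the definition of $\mathrm{Eq}(\Phi)$.

For the forward direction, add a point $\infty$ to $S$. For each monotone $H$ on $\parts(S)$, put $\widehat H\emptyset=\emptyset$, and $\widehat HX=H(X\cap S)\cup\{\infty\}$ for $X\neq\emptyset$. These maps are strict. The assignment $H\mapsto\widehat H$ preserves composition, union and intersection, and $\widehat\id=\id\cup\widehat\bot$. By (\ref{eq:maps}), the systems $g_H=[\widehat H]$, $z=[\widehat\bot]$ and $c=[\widehat\top]$ satisfy the equations. They refute $c\leq z$ because $S\neq\emptyset$.

For the backward direction, Lemma \ref{lem:adj} gives $g_H=[H]$, $z=[Z]$ and $c=[C]$ for monotone maps $H,Z,C$. Since $z\leq c$ holds and $c\leq z$ fails, there is $X$ with $ZX\subsetneq CX$. Let $\mathcal I$ be the interval of sets between $ZX$ and $CX$. By (\ref{eq:zc}), $Z$ sends both endpoints to $ZX$, and $C$ sends both to $CX$. So on $\mathcal I$ they are the constant bottom and top maps, and $\id\cup Z$ is the identity. Each $H$ lies between $Z$ and $C$, and hence maps $\mathcal I$ into itself. The restrictions to $\mathcal I\cong\parts(CX\setminus ZX)$ therefore solve the system of step 4 over a nonempty set.
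\end{proof}

\begin{theo}[Complexity of Rules]\label{theo:rules}
Validity of rules is many-one equivalent to validity in second-order logic.
\end{theo}

\begin{proof}
By Lemma \ref{lem:enc}, $\Phi$ is valid iff the rule with premises $\mathrm{Eq}(\neg\Phi)$ and conclusion $c\leq z$ is valid.

Conversely, a second-order sentence can say that the domain consists of a nonempty set $S$ and of exactly one code for each subset of $S$, relative to a binary membership relation. Transition systems are then binary relations on the codes, and the operations are definable. A rule is valid iff this sentence implies that it holds for all transition systems.
\end{proof}

We can now answer the axiomatization question.

\begin{coro}[Non-axiomatizability]\label{coro:nonax}
Let $V$ be finite with $|V|\geq2$. Let $\mathcal C$ be the class of all algebras $\Def_V(M)$, or of all algebras $\Tr(M^V)$, or of all subalgebras of either, in any signature extending $\{;,\otimes,\cap,1\}$. Then the rules true in $\mathcal C$ are many-one equivalent to second-order validity. Furthermore, the closure of $\mathcal C$ under isomorphism is not axiomatized by any first-order theory, even one with auxiliary symbols and sorts.
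\end{coro}

\begin{proof}
With respect to $\{;,\otimes,\cap,1\}$, each member of $\mathcal C$ is a subalgebra of some $\Tr(W)$, and by Theorem \ref{theo:main} each $\Tr(S)$ embeds into a member of $\mathcal C$. So the first claim is Theorem \ref{theo:rules}.

Let $\Gamma$ say that the domain is finite and, for each $n$, that it has at least $n$ elements. Treat atomic symbols as new constants. By Lemma \ref{lem:enc}, every finite part of $\bigcup_{\Phi\in\Gamma}\mathrm{Eq}(\Phi)\cup\{c\not\leq z\}$ can be satisfied in a member of $\mathcal C$, but the whole set cannot. An axiomatization would contradict the compactness theorem.
\end{proof}

In particular, adding constants for the quantifiers and the equalities, in the manner of cylindric algebras, does not help.

\subsection{Removing the Identity}

The identity entered Lemma \ref{lem:enc} through Lemma \ref{lem:adj}, and it cannot be dispensed with. The following proof uses the standard method of adding a second sort (see \cite{hh02}).

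\begin{theo}[Axiomatization without the Identity]
Let $\Omega\subseteq\{;,\otimes,\cap,\cup,0\}$, and let $V$ be finite with $|V|\geq2$. There is a finite two-sorted first-order theory $\Theta$ such that, for every $\Omega$-algebra $\mathcal A$, the following are equivalent:
\begin{enumerate}
\item $\mathcal A$ embeds into some $\Tr(M^V)$, with image in $\Def_V(M)$;
\item $\mathcal A$ embeds into some $\Tr(S)$;
\item $\mathcal A$ is the first sort of a model of $\Theta$.
\end{enumerate}
The class of these algebras has a recursive universal axiomatization.
\end{theo}

\begin{proof}
The theory $\Theta$ has a second sort $\mathcal B$ and a ternary relation $a:X\to Y$, where $a\in\mathcal A$ and $X,Y\in\mathcal B$. It says that:
\begin{itemize}
\item $\mathcal B$ is a nontrivial Boolean algebra;
\item each $\theta_a=\{(X,Y)\mid a:X\to Y\}$ is a transition system on $\mathcal B$;
\item $\theta_a=\theta_b$ implies $a=b$;
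\item each operation in $\Omega$ acts on the systems $\theta_a$ as in Definition \ref{def:ops}.
\end{itemize}
Conditions 1 and 2 are equivalent by case 2 of Theorem \ref{theo:main}. For 2 $\Rightarrow$ 3, take $\mathcal B=\parts(S)$. For 3 $\Rightarrow$ 2, represent $\mathcal B$ as a field of sets by Stone's theorem, and use $a\mapsto\theta_a^\uparrow$ from Lemma \ref{lem:ext}.

By compactness, the models of the universal $\Omega$-consequences of $\Theta$ are exactly the subalgebras of first sorts of models of $\Theta$. By condition 2, our class is closed under subalgebras, so these consequences axiomatize it. They are recursively enumerable, and padding turns them into a recursive set.
\end{proof}

\section{Further Work}

Theorem \ref{theo:main} is stated for finite sets of at least two variables. For infinitely many variables we have Proposition \ref{propo:subst} and Theorem \ref{theo:laws}, but we have not obtained an isomorphic representation by definable transitions. Nor have we settled the case of one variable, or whether the function symbols and non-constancy atoms in case 3 are necessary.

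Corollary \ref{coro:nonax} also leaves room for a positive theory of particular algebras. It would be interesting to know how hard it is to recognize the \emph{finite} algebras of team transitions, and whether some natural restriction on transition systems restores axiomatizability while retaining tests.

\begin{thebibliography}{99}
\bibitem{vanbenthem03} J.~van Benthem. Logic games are complete for game logics. \emph{Studia Logica} 75:183--203, 2003.
\bibitem{berstel79} J.~Berstel. \emph{Transductions and Context-Free Languages}. Teubner, 1979.
\bibitem{engstrom26} F.~Engstr\"om. Quantified Logic of Team Properties. arXiv:2612.36758, 2026.
\bibitem{fr68} P.~C. Fischer and A.~L. Rosenberg. Multitape one-way nonwriting automata. \emph{Journal of Computer and System Sciences} 2:88--101, 1968.
\bibitem{galliani12} P.~Galliani. Inclusion and exclusion dependencies in team semantics: on some logics of imperfect information. \emph{Annals of Pure and Applied Logic} 163:68--84, 2012.
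\bibitem{galliani14} P.~Galliani. Transition semantics: the dynamics of dependence logic. \emph{Synthese} 191, 2014. arXiv:1203.0871.
\bibitem{goranko03} V.~Goranko. The basic algebra of game equivalences. \emph{Studia Logica} 75:221--238, 2003.
\bibitem{hh02} R.~Hirsch and I.~Hodkinson. \emph{Relation Algebras by Games}. North-Holland, 2002.
\bibitem{js23} P.~Jipsen and J.~\v Semrl. Representable and diagonally representable weakening relation algebras. arXiv:2301.02213, 2023.
\bibitem{kv09} J.~Kontinen and J.~V\"a\"an\"anen. On definability in dependence logic. \emph{Journal of Logic, Language and Information} 18:317--332, 2009.
\bibitem{kmj} A.~Kurz, A.~Moshier and A.~Jung. Stone duality for relations. arXiv:1912.08418, 2019.
\bibitem{mann09} A.~L. Mann. Independence-friendly cylindric set algebras. \emph{Logic Journal of the IGPL} 17:719--754, 2009.
\bibitem{mckenzie75} R.~McKenzie. On spectra, and the negative solution of the decision problem for identities having a finite nontrivial model. \emph{Journal of Symbolic Logic} 40:186--196, 1975.
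\bibitem{thomason75} S.~K. Thomason. Reduction of second-order logic to modal logic. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 21:107--114, 1975.
\bibitem{vaananen07} J.~V\"a\"an\"anen. \emph{Dependence Logic}. Cambridge University Press, 2007.
\bibitem{venema03} Y.~Venema. Representation of game algebras. \emph{Studia Logica} 75:239--256, 2003.
\end{thebibliography}
\end{document}
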